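# The Exact Approximability of Integrated Pricing and Routing without Concavity

Claude

*Autonomous unpublished manuscript*

We study integrated pricing and routing on a capacitated network when revenue need not be concave. A market consists of a fixed number $s$ of origin-destination pairs, whose demands may depend on all $s$ prices. For every revenue function $r$, we show that a constant $\alpha(r)$, defined from one market alone, is the exact worst-case approximation threshold of the network problem. If $r$ can be evaluated efficiently, one linear program and a truncation step attain this ratio up to an arbitrarily small error. Any larger ratio is NP-hard to attain, even when all markets are identical. The worst-case threshold is $1/2$ for $s=1$, $1/(s+1)$ for arbitrary demand, and $\Theta(1/\sqrt s)$ for random-utility choice. For $s=1$, finite price lists, and paths of at most $H$ arcs, we give a randomized algorithm with ratio $1/2+\Omega(1/\log H)$ and show that ratio $1/2+(\log H)^{-\Omega(1)}$ is NP-hard for large $H$.

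Key words: pricing, multicommodity flow, ironing, hardness of approximation

## 1. Introduction

Network pricing models usually take revenue to be concave in the volume sold (Gallego and van Ryzin 1997). Bumpensanti et al. (2020) rely on this assumption to optimize the prices and routes of a freight carrier jointly. This paper determines what can be guaranteed without it.

We consider a network with arc capacities and unit costs. Its origin-destination (OD) pairs are grouped into markets of $s$ pairs each, and demands within a market may interact. The carrier posts one price vector per market, routes the volume it accepts, and maximizes profit.

Concavity is easily lost in applications. If a lane serves a few urgent shippers and many price-sensitive ones, its revenue can be non-concave even though each group has linear demand. The same can happen when prices come from a finite tariff, or when customers choose among services.

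The standard remedy is *ironing*, which replaces each revenue function by its concave envelope. The ironed optimum may mix several prices in one market, so it must then be converted to a single price. The simplest conversion is *truncation*, in which each market picks its best price within the flow allotted to it. Truncation ignores capacity that one market could release to another, so one would expect a more careful algorithm to have a better guarantee.

Our main result is that, unless P = NP, no polynomial-time algorithm has a better constant guarantee, **whatever the demand function**. The worst-case ratio $\alpha(r)$ of truncation in a single market is the exact threshold for the network problem. This holds on acyclic networks with one path per OD pair, and also on two-way networks. Since $\alpha(r)=1$ exactly when $r$ is concave, concavity is necessary as well as sufficient for near-optimal pricing on general networks.

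We then evaluate the threshold. For $s=1$, a piecewise linear demand curve with one kink can bring it arbitrarily close to $1/2$, its lowest value. For larger $s$, the worst case is $1/(s+1)$, but it improves to $\Theta(1/\sqrt s)$ when each customer picks the service with the largest surplus. Finally, for $s=1$ and finite price lists, we show that the barrier of $1/2$ can be passed when paths have at most $H$ arcs, by a margin that is inverse polylogarithmic in $H$.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 gives the algorithm and the matching hardness result. Section 5 treats specific demand models and short paths, and Section 6 concludes. Proofs are in the appendix.

## 2. Literature Review

Mitra et al. (2001) study joint pricing and routing over given routes. Bumpensanti et al. (2020) allow all paths and give first-order algorithms for concave revenue. Linear demand leads to a separable quadratic multicommodity flow problem, for which Cui et al. (2026) give a strongly polynomial algorithm.

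Ironing is classical (Myerson 1981, Wilson 1988), and factor-two comparisons between ironing and a single price are familiar in auction theory (e.g., Chawla et al. 2010). We therefore claim no novelty for the idea of Algorithm 1 or for its ratio of $1/2$ when $s=1$. Additive bounds for the concave-envelope relaxation are due to Aubin and Ekeland (1976) and Udell and Boyd (2016). Lee et al. (2005) study non-concave utilities in communication networks. These results bound the loss of particular methods, but do not show that the loss is unavoidable.

The closest hardness results on networks concern all-or-nothing routing with congestion (Chuzhoy et al. 2007, Andrews et al. 2010). There, a partly served pair is worthless, whereas in pricing it retains at least proportional revenue. Thresholds that are exact for every objective in a class are known for constraint satisfaction, under the Unique Games Conjecture (Raghavendra 2008), and for concave coverage (Barman et al. 2021). We know of no earlier result of this kind for network pricing.

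Our reduction passes through hypergraphs that have either a nearly balanced coloring or no large independent set. Guruswami and Lee (2018) prove hardness of this type, with much tighter balance. We include a short proof of the variant we need, which has equal color classes and bounded degree. The passage to networks uses random lifts with few short cycles, an idea found in Feder and Vardi (1998) and Andrews et al. (2010). Section 5 borrows market-clearing prices with reserves from Guruswami et al. (2005), and rounding with alterations from work on packing problems (e.g., Bansal et al. 2012).

## 3. Problem Description

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a directed network. Arc $e$ has rational capacity $k_e\ge0$ and unit cost $c_e\ge0$. The network is *two-way* if every arc has a reverse arc with the same capacity and cost.

There are $n$ markets. Each consists of $s$ OD pairs, called its *services*. Market $j$ has a nonempty compact set $\mathcal Q_j\subseteq[0,\bar p]^s$ of price vectors and a continuous demand function $d_j:\mathcal Q_j\to[0,\bar d]^s$. Finite price lists are allowed. The carrier may turn demand away, so a volume vector $z\in\mathbb R_+^s$ earns

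$$r_j(z)=\max_{p\in\mathcal Q_j}\sum_{i=1}^s p_i\min\{z_i,d_{ji}(p)\}.\tag{1}$$

This *revenue function* is continuous, bounded and nondecreasing, and $r_j(0)=0$. Let $\mathcal P_{ji}$ be the set of paths for service $i$ of market $j$. The problem is

$$\begin{aligned}
\mathrm{OPT}=\max_{x\ge0}\quad&\sum_j r_j(z_j)-\sum_e c_ev_e\\
\text{s.t.}\quad&z_{ji}=\sum_{P\in\mathcal P_{ji}}x_P&&\forall j,i,\\
&v_e=\sum_{j,i}\ \sum_{P\in\mathcal P_{ji}:\,e\in P}x_P\le k_e&&\forall e.
\end{aligned}\tag{2}$$

Suppose $s=1$ and demand decreases strictly to zero on $[0,\bar p]$. Turning demand away then never helps, since the carrier could raise the price instead. In this case (2) is the problem of Bumpensanti et al. (2020) without the concavity assumption.

Consider one market and drop its index. Its *ironed revenue* $\hat r(z)$ is the supremum of $\mathbb E\,r(a)$ over finitely supported random vectors $a\ge0$ with mean $z$. Its *truncated profit* at unit costs $c\in\mathbb R^s_+$ is

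$$T(z,c)=\max_{0\le a\le z}\{r(a)-c\cdot a\}=\max_{p\in\mathcal Q}\sum_i(p_i-c_i)^+\min\{z_i,d_i(p)\}.\tag{3}$$

The *ironing ratio* $\alpha(r)$ is the largest $\alpha\in[0,1]$ such that

$$T(z,c)\ge\alpha\,\big(\hat r(z)-c\cdot z\big)\qquad\text{for all }z,c\ge0.\tag{4}$$

If $r$ is concave, then $\hat r=r$ and $\alpha(r)=1$. Otherwise $T(z,0)=r(z)<\hat r(z)$ for some $z$, so $\alpha(r)<1$.

## 4. An Algorithm and Its Optimality

### 4.1. Iron-and-Truncate Algorithm

Fix $\varepsilon,\eta\in(0,1)$ and let $\zeta=\eta/(2ns\bar p)$. Let the grid $Z$ consist of $0$ and the numbers $\bar d(1-\varepsilon/2)^i$ for $i=0,1,\dots$, ending with the first that is at most $\zeta$.

**Algorithm 1** (Iron-and-Truncate).

1. Solve the linear program obtained from (2) by writing $z_j=\sum_{a\in Z^s}\lambda_{ja}a$, where $\lambda_j$ is a probability vector, and replacing $r_j(z_j)$ by $\sum_a\lambda_{ja}r_j(a)$.
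2. Let $\bar c_{ji}$ be the average unit cost of the flow of service $i$ in market $j$, or zero if there is no such flow.
3. In each market, choose $a\in Z^s$ with $a\le z_j$ that maximizes $r_j(a)-\bar c_j\cdot a$. Scale the flows down to these volumes, and post a price vector attaining $r_j(a)$.

**Theorem 1.** *Fix $s$. Suppose that $r_j(z)$ and a price vector attaining it can be computed in polynomial time for rational $z$. Let $\alpha=\min_j\alpha(r_j)$. Algorithm 1 earns at least $(1-\varepsilon)\alpha\,\mathrm{OPT}-\eta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$.*

The proof is in Appendix A.1.

### 4.2. Hardness of Doing Better

If many identical markets share one arc, the carrier can imitate a mixture of prices by charging different prices in different markets. If each market has a private arc, it cannot. The next theorem says that these two situations are computationally indistinguishable in a general network.

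**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix a prime $B$ and a rational $\varepsilon\in(0,1)$. Consider acyclic networks in which every OD pair has exactly one path, of at most $2^{(B/\varepsilon)^C}$ arcs. It is NP-hard to distinguish two cases.*

- ***Pooled.** The OD pairs split into $B$ classes of equal size. For each class, it is feasible to send one unit for every pair in that class simultaneously.*
- ***Private.** In every feasible flow, at most an $\varepsilon$ fraction of the pairs send more than $1/B+\varepsilon$. This remains true after reverse arcs are added to make the network two-way.*

Averaging over the classes shows that all pairs can send $1/B$ in the pooled case. The value $1/B$ in the private case therefore cannot be lowered. This sharpness is what yields an exact threshold.

**Theorem 3.** *Fix any revenue function $r$ of the form (1) and any $\beta$ with $\alpha(r)<\beta\le1$. Unless P = NP, no polynomial-time algorithm earns at least $\beta\,\mathrm{OPT}-1$ on all instances in which every market has revenue function $r$. This holds on acyclic networks with one path per OD pair, and also on two-way networks.*

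The proofs are in Appendices A.2 and A.3. Together with Theorem 1, they give a dichotomy.

**Corollary 1.** *Assume P $\ne$ NP, and let $r$ satisfy the evaluation assumption of Theorem 1. For instances in which all markets have revenue function $r$, profit $(1-\varepsilon)\mathrm{OPT}-\eta$ is attainable in polynomial time for all fixed $\varepsilon,\eta>0$ if and only if $r$ is concave.*

## 5. Demand Models and Short Paths

### 5.1. Arbitrary Demand

**Theorem 4.** *Every revenue function of the form (1) has $\alpha(r)\ge1/(s+1)$, and this bound is the infimum. For $s=1$, the infimum $1/2$ is approached by strictly decreasing, piecewise linear demand functions with one kink.*

The piecewise linear demand of Bumpensanti et al. (2020) also has one kink, but bends in the direction that preserves concavity. A kink in the other direction can put almost half of the optimal profit out of computational reach. Appendix A.4 gives the proof.

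### 5.2. Random-Utility Demand

In a *random-utility model*, each customer has a value vector $v\in(-\infty,\bar p]^s$. These vectors follow a finite measure with a density, and $\mathcal Q=[0,\bar p]^s$. A customer buys the service that maximizes $v_i-p_i$, provided this surplus is nonnegative. Values may be arbitrarily correlated across services.

**Theorem 5.** *Every random-utility model has*

$$\alpha(r)\ge\frac1{2+2\sqrt{2s}}.$$

*For every $s$, some random-utility model has $\alpha(r)\le5/\lfloor\sqrt s\rfloor$.*

The proof is in Appendix A.5.

### 5.3. Short Paths

The networks in Theorem 2 have long paths. This is necessary, and we can quantify it.

**Theorem 6.** *There are absolute constants $b_1,b_2>0$ with the following properties. Let $s=1$, let each market have an explicit finite list of rational prices and demands, and allow only paths with at most $H\ge2$ arcs.*

*(a) A randomized polynomial-time algorithm has expected profit at least $(1/2+b_1/\log H)\,\mathrm{OPT}$.*

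*(b) For every sufficiently large fixed $H$, attaining the ratio $1/2+(\log H)^{-b_2}$ is NP-hard, even with identical markets and two-price lists.*

Taking $H=|\mathcal N|$ removes the restriction on paths. Part (a) rests on a structural fact: if truncation loses almost half of a market's value in a strengthened relaxation, then a profitable part of that market's flow uses only a small fraction of every arc. Such flows can share capacity at random with little risk of overload. Appendix A.6 gives the algorithm and proof.

## 6. Final Remarks

On general networks, the best polynomial-time guarantee for pricing and routing is determined by a calculation in a single market. Routing choices do not change it, since the threshold is the same with one path per OD pair as with unrestricted routing.

These are worst-case results, and several narrower questions remain open. The exponents in Theorem 6 do not match, and its constants say little about paths with two or three legs. Also, when $s>1$, our hard instances place the services of a market on separate subnetworks. The threshold may be higher if they must use the same paths.

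## Appendix

## A. Proofs of Theorems

### A.1. Proof of Theorem 1

Let $T_j^Z(z,c)$ be the first maximum in (3), restricted to $a\in Z^s$. Every $b\in[0,\bar d]$ has a grid point between $(1-\varepsilon/2)b-\zeta$ and $b$. Take an optimal $p$ in (3). Round $\min\{z_i,d_i(p)\}$ down to the grid if $p_i>c_i$, and use volume zero otherwise. This gives

$$T_j^Z(z,c)\ge(1-\varepsilon/2)\,T_j(z,c)-\eta/(2n).\tag{5}$$

Scaling down all path flows of an OD pair by a common factor preserves feasibility and scales their cost by that factor. Apply (5) to the volumes and average costs of an optimal solution. It follows that the linear program has value

$$V\ge(1-\varepsilon/2)\mathrm{OPT}-\eta/2.$$

Its solution also satisfies $V\le\sum_j(\hat r_j(z_j)-\bar c_j\cdot z_j)$. By (4) and (5), the algorithm earns

$$\sum_jT_j^Z(z_j,\bar c_j)\ge(1-\varepsilon/2)\alpha V-\eta/2\ge(1-\varepsilon)\alpha\,\mathrm{OPT}-\eta.$$

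For fixed $s$, the grid and the arc formulation of the linear program have polynomial size. $\square$

### A.2. Proof of Theorem 2

Set $\theta=\varepsilon/6$. We reduce from the problem in Lemma 2, with hypergraph $(W,\mathcal X)$ and constant $\kappa$.

*Construction.* Greedily give each vertex $w$ a color $\chi(w)\in[\kappa]$ so that the vertices of each edge have distinct colors. Each edge meets fewer than $L_0=\kappa2^\kappa$ other edges. We can therefore split $\mathcal X$ into $L_0$ families, each consisting of pairwise disjoint edges.

Let $D$ be as in Lemma 3, and put $L=L_0D$ and $\Gamma=\lceil2(2L+1)/\theta^2\rceil$. Assign one block of $D$ layers to each family. Fix $N$ and permutations $\sigma_{i,c}$ as in Lemma 3. These depend only on $B$ and $\varepsilon$, so they are constants of the reduction.

For each edge $X$, each layer $i$ in its block, and each $m\in[N]$, create an arc $(i,X,m)$ with two new end nodes and capacity $(1/B+\theta)|X|$. Call these arcs *links*.

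For each $w\in W$ and each good $g\in[N]$, create an OD pair $(w,g)$ with a new origin and destination. Its *route* visits the links

$$\big(i,\,X,\,\sigma_{i,\chi(w)}(g)\big),\qquad X\ni w,\quad i\text{ in the block of }X,$$

in increasing order of $i$. There is at most one such link per layer. Join the origin, these links and the destination by unit-capacity arcs private to the route, called *connectors*.

The network is acyclic and has at least $|W|N/2$ OD pairs. Every directed path has at most $2L+1$ arcs. Since $\log L=O(\kappa\log(2/\theta))$, this is at most $2^{(B/\varepsilon)^C}$ for an absolute constant $C$.

*All other paths are long.* Ignore arc directions, and let $Q$ be a simple path between the terminals of $(w,g)$ other than its route. Divide the connectors of $Q$ into maximal runs belonging to one route. Let these routes be $(w_0,g_0),\dots,(w_h,g_h)$. Terminals have degree one, so the first and last routes are both $(w,g)$, and $1\le h\le|Q|$.

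The switch from route $a-1$ to route $a$ occurs at a common link, say in layer $i_a$. Hence

$$g_a=\sigma_{i_a,\chi(w_a)}^{-1}\,\sigma_{i_a,\chi(w_{a-1})}(g_{a-1}).$$

Distinct routes through one link come from distinct vertices of an edge, so $\chi(w_a)\ne\chi(w_{a-1})$. Between two switches, $Q$ follows a route from one link to another, so $i_{a+1}\ne i_a$. Composing the identities therefore gives a nonempty reduced word of length $2h$ that fixes $g$. Since $g$ is good, $|Q|>\Gamma$. In particular, the route is the only directed path of its OD pair.

*Case (a) of Lemma 2.* Put $(w,g)$ in the class of $w$. The classes have equal size. A link $(i,X,m)$ lies on at most one route for each $w\in X$, so unit flows for one class respect its capacity. The network is pooled.

*Case (b) of Lemma 2.* Consider a feasible flow in the two-way network. The total capacity of that network is at most $2(2L+1)|W|N$. Since all paths other than routes have more than $\Gamma$ arcs, their total flow is at most $\theta^2|W|N$. Thus at most $\theta|W|N$ pairs send more than $\theta$ on such paths.

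Call a pair *heavy* if it sends more than $1/B+\theta$ on its route. Suppose that more than an $\varepsilon$ fraction of the pairs send more than $1/B+\varepsilon$ in total. There are then more than $3\theta|W|N$ such pairs, so more than $2\theta|W|N$ pairs are heavy. Consequently, at least $\theta|W|$ vertices have at least $\theta N$ heavy pairs each. By (b), these vertices contain an edge $X$.

Apply Lemma 3(a) to the block of $X$. Use $A_{\chi(w)}=\{g:(w,g)\text{ is heavy}\}$ for $w\in X$, and $A_c=[N]$ for the remaining colors. We obtain a link $(i,X,m)$ on the routes of $|X|$ heavy pairs. Its load exceeds its capacity, a contradiction. The network is private. $\square$

### A.3. Proof of Theorem 3

Since $\beta>\alpha(r)$, there are costs $c$ and a finitely supported random vector $a$ with

$$T(\mathbb Ea,c)<\beta\,\mathbb E[r(a)-c\cdot a].$$

Both sides are continuous in $c$, in the atoms of $a$, and in their probabilities. We may therefore assume that $c$ is rational and that $a$ is uniform on a list $a^1,\dots,a^B$ of positive rational vectors, with $B$ prime and repetitions allowed. Write $z=\mathbb Ea$ and $Y=\mathbb E[r(a)-c\cdot a]$. Choose a rational $\varepsilon>0$ so small that

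$$U:=T\big((1+B\varepsilon)z,c\big)+s\varepsilon\sup r<\beta Y.$$

Take a network from Theorem 2 with $n$ OD pairs, adding reverse arcs for the two-way version. Disjoint unions of copies preserve both cases, so we may assume $n(\beta Y-U)>1$.

Make $s$ disjoint copies of this network. In copy $i$, multiply all capacities by $Bz_i$. Give cost $c_i$ to the arcs incident to origins, and cost zero to all other arcs. The $s$ copies of each OD pair form a market with revenue function $r$.

Call a solution *flat* if, in each copy $i$, at most $\varepsilon n$ pairs send more than $(1+B\varepsilon)z_i$. In a flat solution, all but $s\varepsilon n$ markets have volume at most $(1+B\varepsilon)z$. Every path in copy $i$ costs at least $c_i$, so the profit is at most $nU$. In the private case, every feasible solution is flat.

In the pooled case, give volume $a^t$ to each market in class $t$. In copy $i$, this flow is a convex combination of the $B$ scaled single-class flows, with weights $a_i^t/(Bz_i)$. It is therefore feasible, and $\mathrm{OPT}\ge nY$. An algorithm with the stated guarantee earns at least $\beta nY-1>nU$, so its output is not flat.

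Testing the output for flatness thus distinguishes the two cases. $\square$

### A.4. Proof of Theorem 4

Let $a\ge0$ have mean $z$, and put $\rho=1+\sum_{i:z_i>0}a_i/z_i$. Then $a\le\rho z$ and $\rho\ge1$. By (3),

$$r(a)-c\cdot a\le T(\rho z,c)\le\rho\,T(z,c).$$

Since $\mathbb E\rho\le s+1$, we obtain $\alpha(r)\ge1/(s+1)$.

For tightness, take $0<\xi<1/s$ and a list of $s+1$ price vectors. Vector $0$ prices every service at $1/\xi$ and has demand $\xi e_1$, where $e_i$ is the $i$th unit vector. Vector $i\ge1$ lowers the price of service $i$ to $1$ and has demand $e_i/\xi$. Mix these demands with weight $1-s\xi$ on vector $0$ and weight $\xi$ on each of the others. The mean $z$ has all coordinates at most $1+\xi$, so $r(z)\le1+\xi$. But $\hat r(z)\ge s+1-s\xi$. Now let $\xi\to0$.

For the last claim, take $0<\xi<1$ and

$$d(p)=\xi(2-\xi p)+\xi^{-2}(1-p)^+,\qquad0\le p\le2/\xi.$$

For $p\ge1$ we have $pd(p)\le1$, so $r(1)\le1$. The prices $1/\xi$ and $1-\xi$ give $r(\xi)\ge1$ and $r(1/\xi)\ge(1-\xi)/\xi$. Mixing these two volumes with weights $1/(1+\xi)$ and $\xi/(1+\xi)$ gives mean $1$. Hence $\hat r(1)\ge(2-\xi)/(1+\xi)$, which tends to $2$ as $\xi\to0$. $\square$

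### A.5. Proof of Theorem 5

*The guarantee.* Fix $z$ and $c$, write $T=T(z,c)$, and fix $\tau>2T$. We may allow prices above $\bar p$, since they have the same effect as $\bar p$.

Let $S_i(w)$ be the mass of customers with $v_i-c_i\ge w$. Let $w_i$ be the largest $w\ge0$ with $wS_i(w)\ge\tau$, or zero if there is none. We first show that

$$\sum_iw_iz_i\le2T.\tag{6}$$

Among price vectors $p\ge c+w/2$ with $d(p)\le z$, choose one with the smallest sum. It exists because this set is closed, nonempty and bounded below.

Suppose that $w_i>0$ and $d_i(p)<z_i$. Then $p_i=c_i+w_i/2$, since otherwise we could lower $p_i$ slightly without raising any other demand. A mass of at least $\tau/w_i$ customers therefore has surplus at least $w_i/2$.

Now raise *all* prices by $w_i/2$. No customer switches service, so demand remains at most $z$. The customers just identified still buy, each at a margin of at least $w_i/2$. The profit is at least $\tau/2>T$, contradicting (3). Hence $d_i(p)=z_i$ whenever $w_i>0$, and evaluating (3) at $p$ proves (6).

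Next, let $a$ be random with mean $z$. For each outcome, choose a price vector $p$ attaining $T(a,c)$. Put $\mu_i=(p_i-c_i)^+$ and $y_i=\min\{a_i,d_i(p)\}$. Then $r(a)-c\cdot a\le\sum_i\mu_iy_i$ and $\mathbb Ey_i\le z_i$. With $\Lambda=\sqrt{2s}$, every term is of at least one of three kinds.

- Terms with $y_i\le\Lambda z_i$ satisfy $y_i\le\Lambda\min\{z_i,d_i(p)\}$. They sum to at most $\Lambda T$ in every outcome.
- Terms with $y_i>\Lambda z_i$ and $\mu_iy_i<\tau$ have expected sum at most $s\tau/\Lambda$, by Markov's inequality.
- Terms with $\mu_iy_i\ge\tau$ satisfy $y_i\le S_i(\mu_i)$, so $\mu_i\le w_i$. By (6), their expected sum is at most $2T$.

Letting $\tau\downarrow2T$ gives $\hat r(z)-c\cdot z\le(2+2\sqrt{2s})T$.

*The example.* Let $m=\lfloor\sqrt s\rfloor$. Divide services $1,\dots,m^2$ into $m$ consecutive *tiers* of size $m$. For each $i\le m^2$, create a customer segment of mass $2^i$, and assign it to the tier of service $i$.

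Segment $i$ has base value $2^{-i}$ for service $i$ and for every service in a later tier. Its base value for all other services is $-1$. Add independent uniform noise on $[0,\xi]$ to every value, where $\xi=2^{-s-2}$. Set $\bar p=1$. Let $z_i=2^i/m$ for $i\le m^2$, and $z_i=0$ otherwise.

If only one tier is offered, at prices $2^{-i}$, the carrier can sell $2^i$ units of each of its services and earn $m$. Choosing the tier uniformly at random shows that $\hat r(z)\ge m$.

Now fix any price vector at which something is sold, and accept at most $z$. Let $i$ be the last segment that buys anything, and let $t$ be its tier. Some service in tier $t$ or later has price at most $2^{-i}+\xi$. We bound the payments after subtracting $2\xi$ per customer.

- Customers in earlier tiers have their maximum base value for that service, so each pays at most $2^{-i}+2\xi$. Their mass is below $2^i$, and they contribute at most $1$.
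- Customers in tier $t$ who buy their own service contribute at most $1/m$ per service, because of the volume limits. Their total is at most $1$.
- Let $p^*$ be the lowest price in the tiers after $t$, if there are any. A customer in tier $t$ who buys from those tiers pays at most $p^*+\xi$ and has base value at least $p^*-\xi$. If $p^*>\xi$, such customers have mass at most $2/(p^*-\xi)$. In either case they contribute at most $2$.

The total mass is below $2^{s+1}$, so the subtracted amounts sum to at most $1$. Thus $T(z,0)\le5$ and $\alpha(r)\le5/m$. $\square$

### A.6. Proof of Theorem 6

**Part (a).** For a path flow $y$, write $|y|$ for its value, $c(y)$ for its cost, and $y(e)$ for its load on arc $e$. Put $\gamma=10^{-6}/\ln(100H)$.

*Relaxation.* Give each listed option $(p_{jh},d_{jh})$ a weight $\lambda_{jh}\ge0$ and a path flow $x^{jh}$. Write $x^j=\sum_hx^{jh}$, and impose

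$$\sum_h\lambda_{jh}=1,\qquad|x^{jh}|\le\lambda_{jh}d_{jh},\qquad x^{jh}(e)\le\lambda_{jh}k_e,\qquad\sum_jx^j(e)\le k_e.$$

Maximize $V=\sum_jV_j$, where $V_j=\sum_hp_{jh}|x^{jh}|-c(x^j)$. Then $V\ge\mathrm{OPT}$. The program has a polynomial-size arc formulation in which nodes are indexed by hop count. Decomposing its solution and removing cycles gives polynomially many paths.

Let $T_j$ be the best profit of market $j$ from one listed price and a path flow $y\le x^j$ within that price's demand. It can be computed greedily. Using these choices in all markets is feasible, and we call this *Solution I*.

*One market.* Drop the index $j$, write $T=T_j$, and suppose $z=|x|>0$. (Otherwise $V_j=T_j=0$.) Draw $h$ with probability $\lambda_h$, and define

$$A_h=\frac{|x^h|}{\lambda_hz},\qquad\Pi_h=A_h\big(p_hz-c(x)\big),\qquad R_h=T(1+A_h)-\Pi_h.$$

Then $A_hz\le d_h$, $\mathbb EA_h=1$ and $\mathbb E\Pi_h=V_j$. Sending $\min\{1,A_h\}x$ at price $p_h$ shows that $\Pi_h\le T\max\{1,A_h\}$. Hence

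$$R_h\ge T\min\{1,A_h\}\ge0,\qquad\mathbb ER_h=2T-V_j.\tag{7}$$

In particular, $V_j\le2T$. Call the market *critical* if $V_j>(2-\gamma)T$, and *ordinary* otherwise. A critical market has $T>0$ and $\mathbb ER_h<\gamma T$. We construct two flows for it.

First, some option has $R_h<\gamma T$. By (7), it satisfies $A_h<\gamma$ and $\Pi_h>(1-\gamma)T$. The flow $y^0=A_hx\le\gamma x$ therefore earns at least $0.99T$ at that option's price.

Second, (7) gives $\mathbb E[A_h\mathbf1_{A_h<4}]<4\gamma$, so $\mathbb E[A_h\mathbf1_{A_h\ge4}]>1/2$. Let $p^*$ be the highest price among options with $A_h\ge4$. Its demand is at least $4z$. For $a\in[0,1]$, define

$$\phi(a)=\max\{p^*|y|-c(y):0\le y\le x,\ |y|=az\}.$$

This function is concave, and $\phi(1)\le T$. If $A_h\ge4$, then $\Pi_h\le A_h\phi(1)$, so $R_h\ge A_h(T-\phi(1))$. Taking expectations gives $\phi(1)\ge(1-2\gamma)T$.

If $A_h\le1$, then

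$$T\ge(p_h-p^*)A_hz+\phi(A_h),\qquad\Pi_h=(p_h-p^*)A_hz+A_h\phi(1).$$

Together these imply $R_h\ge\phi(A_h)$.

Let $G=\{h:R_h\le T/100\}$. By Markov's inequality, $\Pr[h\notin G]\le100\gamma$. Every $h\in G$ has $A_h<1$ and $\phi(A_h)\le T/100$. Since $\phi$ is concave and $\phi(1)>T/100$, it follows that $\phi\le T/100$ on $[0,\max_{h\in G}A_h]$.

The flow $\sum_{h\in G}x^h$ has value at most $z\max_{h\in G}A_h$, so it earns at most $T/100$ at price $p^*$. The remaining flow $y^1=\sum_{h\notin G}x^h$ therefore satisfies

$$p^*|y^1|-c(y^1)\ge0.98T,\qquad y^1(e)\le100\gamma k_e\quad\forall e.$$

*Solution II.* Each ordinary market sends $0.9$ times its flow from Solution I. Independently, each critical market sends $3.6y^1$ at price $p^*$ with probability $1/4$. Otherwise it sends $0.9y^0$ at the price chosen for $y^0$. These volumes are within demand. Discard all paths with negative margin, and then cancel every path that uses an overloaded arc.

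The load on $e$ before cancellation is bounded by a constant plus a sum of independent terms, one for each flow $3.6y^1$. This bound has mean at most $(0.9+\gamma)k_e$. Each term has range at most $360\gamma k_e$, and the ranges sum to at most $3.6k_e$. Conditional on the choice of any one market, the mean is at most $0.95k_e$. By Hoeffding's inequality, the conditional probability of overload is at most

$$\exp\left(-\frac{2(0.05)^2}{360\cdot3.6\,\gamma}\right)\le\frac1{100H}.$$

Each chosen path thus survives with probability at least $0.99$. Let $T_O$ and $T_C$ be the sums of $T_j$ over ordinary and critical markets. Since $0.98+\tfrac34(0.99)>1.72$, Solution II has expected profit at least $0.89(T_O+1.72T_C)$.

If $T_C\ge T_O$, this is at least $1.2(T_O+T_C)\ge0.6V$, and we return Solution II. Otherwise

$$V\le(2-\gamma)T_O+2T_C\le(2-\gamma/2)(T_O+T_C),$$

so Solution I earns at least $(1/2+\gamma/8)V$.

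**Part (b).** Let $B$ be the largest prime with $B^{3C}\le\log_2H$. Apply Theorem 2 with $\varepsilon=B^{-2}$, so that all paths have at most $H$ arcs. Multiply capacities by $B$ and set costs to zero. Give every market two options: price $B^2$ with demand $B^{-2}$, and price $1$ with demand $B$.

In the pooled case, give one class volume $B-1$ and each other class volume $B^{-2}$. These volumes sum to at most $B$, so they are feasible. The average profit is $2-2/B$.

In the private case, all but a $B^{-2}$ fraction of markets earn at most $1+1/B$, and none earns more than $B$. The average profit is at most $1+2/B$.

The ratio of these values is $1/2+3/(2B-2)$. By Bertrand's postulate, $B=\Omega((\log H)^{1/(3C)})$, which proves the claim. $\square$

## B. Lemmas

A *label cover* instance consists of a simple bipartite graph with sides $V$ and $U$, a label set for each side, and a map $\pi_{vu}$ from $V$-labels to $U$-labels for each edge $vu$. A labeling $\ell$ satisfies the edge if $\pi_{vu}(\ell_v)=\ell_u$.

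**Lemma 1** (Arora et al. 1998, Raz 1998, in the regular form of Feige 1998). *There is an absolute constant $C_0$ such that, for every fixed $\delta\in(0,1/2]$, it is NP-hard to distinguish satisfiable label cover instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges. This holds when all vertices of $V$ have the same degree, and all degrees and label set sizes are at most $\delta^{-C_0}$.*

**Lemma 2.** *Fix a prime $B$ and a rational $\theta\in(0,1/4]$. There is an integer $\kappa\le(B/\theta)^{O(1)}$ with the following property. Consider hypergraphs $(W,\mathcal X)$ with nonempty edges, in which the edges through any one vertex together cover at most $\kappa$ vertices. It is NP-hard to distinguish two cases.*

*(a) $W$ splits into $B$ classes of equal size, and no class contains more than $(1/B+\theta)|X|$ vertices of any edge $X$.*

*(b) Every set of at least $\theta|W|$ vertices contains an edge.*

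*Proof.* Apply Lemma 1 with $\delta=\theta^6/128$, and let $q=\lceil\delta^{-C_0}\rceil$. Identify the $V$-labels with distinct points of $\mathbb F_B^m$, where $m=\lceil\log_Bq\rceil$. Let $\mathcal F$ be the set of affine maps from $\mathbb F_B^m$ to $\mathbb F_B$, so that $|\mathcal F|\le qB^2$. For uniform $f\in\mathcal F$, the values at distinct labels are uniform and pairwise independent.

Set $W=V\times\mathcal F$. For $u\in U$ with neighborhood $N(u)$, make a nonempty set $X\subseteq N(u)\times\mathcal F$ a hyperedge if

$$|\{(v,f)\in X:f(\ell_v)=t\}|\le(1/B+\theta)|X|\tag{8}$$

for every $t\in\mathbb F_B$ and every labeling of $\{u\}\cup N(u)$ that satisfies all edges at $u$. This takes polynomial time, and we may use $\kappa=q^3B^2$. If $\ell$ satisfies the whole instance, putting $(v,f)$ in class $f(\ell_v)$ gives (a).

Conversely, suppose that $I\subseteq W$ has size at least $\theta|W|$ and contains no hyperedge. Let $F_v=\{f:(v,f)\in I\}$, and let $V'$ be the set of $v$ with $|F_v|\ge\theta|\mathcal F|/2$. Then $|V'|\ge\theta|V|/2$.

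Call a label $\ell$ *popular* for $v\in V'$ if there is a value $t_\ell$ such that more than a $1/B+\theta/2$ fraction of the maps in $F_v$ have $f(\ell)=t_\ell$. Under the uniform measure on $\mathcal F$, the functions $\mathbf1[f(\ell)=t_\ell]-1/B$ are orthogonal and have norm at most one. Each has inner product greater than $\mu\theta/2$ with $\mathbf1_{F_v}$, where $\mu=|F_v|/|\mathcal F|$. By Bessel's inequality, $v$ has at most $4/(\mu\theta^2)\le8/\theta^3$ popular labels.

Consider $u$ with $\nu_u\ge1$ neighbors in $V'$, and let

$$X_u=\{(v,f):v\in N(u)\cap V',\ f\in F_v\}\subseteq I.$$

This set is not a hyperedge, so some $t$ and some labeling satisfying the edges at $u$ violate (8). Give $u$ its label from that labeling.

Neighbors whose labels are not popular contribute at most $(1/B+\theta/2)|X_u|$ to the left side of (8). The other neighbors therefore contribute more than $\theta|X_u|/2\ge\theta^2\nu_u|\mathcal F|/4$. Hence at least $\theta^2\nu_u/4$ neighbors have a popular label that maps to the label of $u$.

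Give each $v$ a uniformly random popular label, if it has one, and label all remaining vertices arbitrarily. By regularity, at least a $\theta/2$ fraction of the label cover edges meet $V'$. The expected satisfied fraction is therefore at least

$$\frac\theta2\cdot\frac{\theta^2}4\cdot\frac{\theta^3}8=\frac{\theta^6}{64}>\delta.$$

Thus the negative case of Lemma 1 gives (b). $\square$

A word in permutation symbols and their inverses is *reduced* if no symbol is adjacent to its own inverse.

**Lemma 3.** *Fix positive integers $\kappa,L_0,\Gamma$ and $\theta\in(0,1)$. Let $D=\lceil\kappa(2/\theta)^{\kappa+1}\rceil$, and divide $L_0D$ layers into $L_0$ blocks of size $D$. For all large $N$, there are permutations $\sigma_{i,c}$ of $[N]$, one for each layer $i$ and each $c\in[\kappa]$, with two properties.*

*(a) For every block and all sets $A_1,\dots,A_\kappa\subseteq[N]$ of size at least $\theta N$, some layer $i$ in the block has $\bigcap_c\sigma_{i,c}(A_c)\ne\emptyset$.*

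*(b) At least $N/2$ points are good, meaning that they are fixed by no nonempty reduced word of length at most $2\Gamma$.*

*Proof.* Choose the permutations independently and uniformly.

For (a), fix a block and the sets $A_c$. In each layer, reveal the values $\sigma_{i,c}^{-1}(m)$ for $m=1,\dots,\lceil\theta N/2\rceil$ in turn. Given the past, each lies in $A_c$ with probability at least $\theta/2$, independently over $c$. The probability that no layer has a common point is therefore at most

$$\exp\big(-D(\theta/2)^{\kappa+1}N\big)\le e^{-\kappa N}.$$

There are at most $L_02^{\kappa N}$ choices of block and sets, so (a) holds with probability tending to one.

For (b), we use the exposure argument of Broder and Shamir (1987). Follow a point through a reduced word of length $h\le2\Gamma$, revealing values as they are needed. As long as the points visited are distinct, the next value has not been revealed, because the word is reduced. It equals an earlier point with probability at most $h/(N-h)$. The starting point is therefore fixed with probability at most $h^2/(N-h)$.

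The number of words does not depend on $N$, so the expected number of points that are not good is bounded. By Markov's inequality, (b) also holds with probability tending to one. $\square$
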